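\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ip}[3]{\langle #1,#2\rangle_{#3}}

\title{A direct proof of the strong convergence of the abstract\\
Halpern-type proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Sipo\c s's theorem that the Halpern-type proximal point algorithm for a jointly $(P_2)$ family of mappings of a complete CAT(0) space converges strongly. The proof uses no case distinction, no subsequences and no weak compactness, and it allows a weaker hypothesis on the step-sizes. The same computation gives a simple rate of metastability.
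\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} looks for a zero of a maximally monotone operator on a Hilbert space by successively applying its resolvents $T_n=J_{\gamma_n}$. G\"uler \cite{Gul91} showed that the iterates need not converge in norm. Kamimura and Takahashi \cite{KamTak00} and Xu \cite{Xu02} restored strong convergence by pulling each step towards an anchor $u$, in the manner of Halpern \cite{Hal67}:
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n.$$
It is now known that the conditions $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\inf_n\gamma_n>0$ suffice; see Wang and Cui \cite{WanCui12} and, for Banach spaces, Aoyama and Toyoda \cite{AoyToy17}. Sipo\c s \cite[Theorem 3.4]{Sip} proved that they also suffice in complete CAT(0) spaces, for every family $(T_n)$ which has a common fixed point and is {\it jointly $(P_2)$}. This notion, due to Leu\c stean, Nicolae and Sipo\c s \cite{LeuNicSip18}, covers the usual kinds of resolvents at once.

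The proofs of such theorems known to us all try to show that the residual $d(x_n,T_nx_n)$ is small. At first this can be done only along suitably selected indices. In \cite{Sip}, following \cite{AoyToy17}, the indices come from Maing\'e's lemma \cite{Mai08}, and the argument is run once along them and once along the whole sequence. Each run uses strong quasi-nonexpansiveness, a comparison of the residuals of different $T_n$'s, and a $\limsup$ lemma which rests on the CAT(0) version \cite{Sae10} of Browder's convergence theorem \cite{Bro67}. The shortest alternative we know is the one in Khatibzadeh and Mohebbi \cite[Theorem 2.3]{KhaMoh}, who treat a wider class of mappings; compare also Chaipunya and Kohsaka \cite[Theorem 6.5]{ChaKoh26}. There the selection is delegated to a lemma of Saejung and Yotkaew \cite{SaeYot12}. One then needs the existence of $\Delta$-convergent subsequences, the $\Delta$-lower semicontinuity of the distance, and a demiclosedness property which has to be checked for the family at hand.

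{\it Our aim is to prove Sipo\c s's theorem by one estimate, valid for all large $n$, which needs none of these tools.}

The idea is easiest to see in a Hilbert space. Let $p$ be the zero nearest to $u$. The usual bound for $\|x_{n+1}-p\|^2$ contains two negative terms, namely $-(1-\alpha_n)$ times the two terms on the left of
$$\|x_n-T_nx_n\|^2+\alpha_n\|u-T_nx_n\|^2\ \geq\ \alpha_n\big\|u-J_{\gamma_n/\sqrt{\alpha_n}}\,u\big\|^2.$$
This inequality follows from monotonicity by completing a square. Its right-hand side does not involve $x_n$ and equals $\alpha_n\|u-p\|^2+o(\alpha_n)$, which is just what is needed to cancel the term $\alpha_n\|u-p\|^2$ contributed by the anchor. So we never have to know that the residual is small, or even that $(x_n)$ is bounded.

In the abstract setting, the resolvents of large order are replaced by a Browder-type curve built from $T_0$. A single inequality, \eqref{key} below, gives both the bound above and the convergence of that curve, and the only theorem we quote is Banach's contraction principle. Of the step-sizes, the proof uses only that $\alpha_n/\gamma_n^2\to0$. (Conditions coupling the weights and the step-sizes have been considered before in Hilbert spaces, see e.g.\ \cite{KhaRan13}, and we claim no priority for this one.)

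Several ingredients are not ours. Controlling Halpern iterates through Browder's curve is a classical strategy, see Shioji and Takahashi \cite{ShiTak97}. We prove the convergence of the curve by the monotonicity argument of Minty \cite{Min63} and Halpern \cite{Hal67}, in essentially the form given in \cite[Section 5]{SipRev}. Keeping the negative residual term in the recurrence, or moving it into the coefficient of $\alpha_n$, is a familiar device in Hilbert spaces, where it is combined with weak compactness. What we contribute is the use of the pointwise lower bound, at the scale $\sqrt{\alpha_n}$, in place of the whole asymptotic analysis of the residuals.

Building on Kohlenbach's analysis \cite{Koh20} of \cite{AoyToy17}, Sipo\c s also obtained a rate of metastability for $(x_n)$, by an argument of several pages which inherits the case distinctions of the qualitative proof. Our estimate needs only one extra error term to give such a rate.

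Section~\ref{sec:prelim} contains the definitions and one standard lemma. The main theorem, Theorem~\ref{main}, is proved in Section~\ref{sec:main}, together with its Tikhonov-type corollary. Section~\ref{sec:quant}, on which nothing else depends, treats metastability.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a complete {\it CAT(0) space}. Thus any $x$, $y\in X$ are joined by a unique geodesic and, if $ty+(1-t)x$ denotes its point at distance $td(x,y)$ from $x$, then for all $z\in X$ and $t\in[0,1]$,
\begin{equation}\label{cat}
d^2(ty+(1-t)x,z)\leq td^2(y,z)+(1-t)d^2(x,z)-t(1-t)d^2(x,y).
\end{equation}
We use the abbreviation
$$\ip yzx:=\tfrac12\left(d^2(x,y)+d^2(x,z)-d^2(y,z)\right).$$
This is $\langle\overrightarrow{xy},\overrightarrow{xz}\rangle$ in the notation of Berg and Nikolaev \cite{BerNik08}, and it equals $\langle y-x,z-x\rangle$ in a Hilbert space. Squaring the triangle inequality and rearranging \eqref{cat} give, respectively,
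\begin{align}
-\ip yzx&\leq d(x,y)d(x,z),\label{tri}\\
t\ip yzx&\leq\ip{ty+(1-t)x}zx.\label{hom}
\end{align}

A family $(T_n)_{n\in\N}$ of self-mappings of $X$ is {\it jointly $(P_2)$} with respect to $(\gamma_n)\subseteq(0,\infty)$ if for all $n$, $m\in\N$ and $x$, $z\in X$,
\begin{equation}\label{p2}
\frac1{\gamma_n}\ip x{T_mz}{T_nx}+\frac1{\gamma_m}\ip z{T_nx}{T_mz}\leq0.
\end{equation}
Written out in distances, this is the definition used in \cite{LeuNicSip18,Sip}. For the resolvents of an operator on a Hilbert space, it expresses the monotonicity of the operator.

From now on we fix such a family and a point $u\in X$. We assume that the set $F$ of common fixed points of the family is nonempty, and we put $\lambda_n:=\gamma_n/\gamma_0$. The point of $F$ nearest to $u$ is denoted by $P_Fu$; its existence and uniqueness will come out of Lemma~\ref{curve}.

The following lemma is standard, and we prove it only to keep the paper self-contained.

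\begin{lemma}\label{exist}
For each $t\in(0,1]$ there is a unique $w_t\in X$ with $w_t=T_0(tu+(1-t)w_t)$.
\end{lemma}

\begin{proof}
By the contraction principle, it is enough to see that $x\mapsto x':=tu+(1-t)x$ is $(1-t)$-Lipschitz and that $T:=T_0$ is $1$-Lipschitz. Two applications of \eqref{hom} give $(1-t)^2\ip xzu\leq\ip{x'}{z'}u$, which says that $d(x',z')\leq(1-t)d(x,z)$. Next, let $c$ be the midpoint of $x$ and $Tz$. By \eqref{p2} and \eqref{cat}, respectively,
\begin{align*}
2d^2(Tx,Tz)&\leq d^2(x,Tz)+d^2(z,Tx)-d^2(x,Tx)-d^2(z,Tz),\\
d^2(z,Tx)&\leq2d^2(z,c)+2d^2(Tx,c)\\
&\leq d^2(x,z)+d^2(z,Tz)+d^2(x,Tx)+d^2(Tx,Tz)-d^2(x,Tz).
\end{align*}
Adding these, we get $d(Tx,Tz)\leq d(x,z)$.
\end{proof}

We write $z_t:=tu+(1-t)w_t$, so that $T_0z_t=w_t$, and $h(t):=d^2(u,w_t)$.

\section{Convergence theorems}\label{sec:main}

\subsection{Preparatory lemmas}

The first lemma compares an arbitrary value of $T_n$ with the curve $(w_t)$. Its second inequality is the lower bound described in the Introduction, since for resolvents one has $w_t=J_{\gamma_0/t}u$.

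\begin{lemma}\label{keylemma}
Let $t\in(0,1]$, $n\in\N$, $x\in X$ and $y:=T_nx$. Then
\begin{equation}\label{key}
\ip x{w_t}y+t\lambda_n\ip uy{w_t}\leq0,
\end{equation}
and, whenever $0\leq\alpha\leq(t\lambda_n)^2$,
\begin{equation}\label{low}
d^2(x,y)+\alpha d^2(u,y)\geq\alpha h(t).
\end{equation}
\end{lemma}

\begin{proof}
Taking $m:=0$ and $z:=z_t$ in \eqref{p2} gives $\ip x{w_t}y+\lambda_n\ip{z_t}y{w_t}\leq0$, and \eqref{key} follows by \eqref{hom}. By \eqref{key} and \eqref{tri},
$$h(t)-d^2(u,y)=2\ip uy{w_t}-d^2(y,w_t)\leq2\,\frac{d(x,y)}{t\lambda_n}\,d(y,w_t)-d^2(y,w_t)\leq\frac{d^2(x,y)}{(t\lambda_n)^2}.$$
Multiplying by $\alpha$ gives \eqref{low}.
\end{proof}

The second lemma consists of special cases of \eqref{key} and their limits.

\begin{lemma}\label{curve}
As $t\to0$, $w_t$ converges to $p=P_Fu$. Moreover, for all $n\in\N$ and $x\in X$,
\begin{equation}\label{fejer}
d^2(T_nx,p)\leq d^2(x,p)-d^2(x,T_nx).
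\end{equation}
\end{lemma}

\begin{proof}
For $x:=q\in F$, \eqref{key} says that
\begin{equation}\label{pyth}
h(t)+d^2(w_t,q)\leq d^2(u,q).
\end{equation}
For $n:=0$ and $x:=z_s$, where $0<s<t$, \eqref{key} and \eqref{hom} give $s\ip u{w_t}{w_s}+t\ip u{w_s}{w_t}\leq0$, that is,
$$d^2(w_s,w_t)\leq\frac{t-s}{t+s}\,(h(s)-h(t)).$$
So $h$ is bounded and nonincreasing, hence has a finite limit at $0$. By the last inequality and completeness, $w_t$ converges to some $p$ as $t\to0$.

Letting $t\to0$ in \eqref{key} gives $\ip xp{T_nx}\leq0$, which is \eqref{fejer}. Taking $x:=p$ there shows that $p\in F$. Letting $t\to0$ in \eqref{pyth} gives $d^2(u,p)+d^2(p,q)\leq d^2(u,q)$ for all $q\in F$, so $p$ is the unique point of $F$ nearest to $u$.
\end{proof}

\subsection{Main results}

If $\gamma_n\geq\gamma>0$ for all $n$, then the last of the three conditions below follows from the first. In that case the statement is exactly \cite[Theorem 3.4]{Sip}.

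\begin{theorem}\label{main}
Let $(T_n)$ be jointly $(P_2)$ with respect to $(\gamma_n)\subseteq(0,\infty)$, with common fixed point set $F\neq\emptyset$, and let $(\alpha_n)\subseteq(0,1]$ satisfy
$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad\lim_{n\to\infty}\frac{\alpha_n}{\gamma_n^2}=0.$$
Then, for any $u$, $x_0\in X$, the sequence defined by $x_{n+1}:=\alpha_nu+(1-\alpha_n)T_nx_n$ converges strongly to $P_Fu$.
\end{theorem}

\begin{proof}
Put $p:=P_Fu$, $y_n:=T_nx_n$ and $t_n:=\sqrt{\alpha_n}/\lambda_n$, so that $t_n\to0$. As soon as $t_n\leq1$, we may apply \eqref{cat}, \eqref{fejer} and \eqref{low}, in this order, to get
\begin{equation}\label{rec}
\begin{aligned}
d^2(x_{n+1},p)&\leq\alpha_nd^2(u,p)+(1-\alpha_n)\left(d^2(y_n,p)-\alpha_nd^2(u,y_n)\right)\\
&\leq\alpha_nd^2(u,p)+(1-\alpha_n)\left(d^2(x_n,p)-d^2(x_n,y_n)-\alpha_nd^2(u,y_n)\right)\\
&\leq(1-\alpha_n)d^2(x_n,p)+\alpha_n\left[d^2(u,p)-(1-\alpha_n)h(t_n)\right].
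\end{aligned}
\end{equation}
By Lemma~\ref{curve}, $h(t_n)\to d^2(u,p)$, so the square bracket tends to $0$. Thus, given $\eps>0$, there is an $m$ such that $d^2(x_{n+1},p)-\eps\leq(1-\alpha_n)(d^2(x_n,p)-\eps)$ for all $n\geq m$. For these $n$,
$$d^2(x_n,p)\leq\eps+d^2(x_m,p)\prod_{k=m}^{n-1}(1-\alpha_k).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. As $\eps$ was arbitrary, $x_n\to p$.
\end{proof}

The Tikhonov-type algorithm is handled by the change of variables from \cite{LeuNic}, as in \cite[Corollary 3.5]{Sip}.

\begin{corollary}
Let $(T_n)$, $(\gamma_n)$ and $F$ be as in Theorem~\ref{main}, and let $(\beta_n)\subseteq(0,1]$ satisfy $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\beta_{n+1}/\gamma_n^2\to0$. Then, for any $u$, $v_0\in X$, the sequence defined by $v_{n+1}:=T_n(\beta_nu+(1-\beta_n)v_n)$ converges strongly to $P_Fu$.
\end{corollary}

\begin{proof}
Theorem~\ref{main} applies to $x_n:=\beta_nu+(1-\beta_n)v_n$ with $\alpha_n:=\beta_{n+1}$, and $d(v_{n+1},P_Fu)\leq d(x_n,P_Fu)$ by \eqref{fejer}.
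\end{proof}

\section{Quantitative results}\label{sec:quant}

\subsection{Preparatory lemmas}

A {\it rate of metastability} for $(x_n)$ is a function $\Psi$ with the following property: for all $\eps>0$ and $g:\N\to\N$, some $N\leq\Psi(\eps,g)$ satisfies $d(x_i,x_j)\leq\eps$ for all integers $i$, $j\in[N,N+g(N)]$.

In this section, $(\alpha_n)\subseteq(0,1]$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n$ for all $n$. We fix $q\in F$ and $b>0$ such that $u$ and $x_0$ lie in the closed ball $B$ of centre $q$ and radius $b/2$. This ball is convex by \eqref{cat}, and it is invariant under each $T_n$ by \eqref{p2} with $z:=q$. Hence it contains every $x_n$. By \eqref{pyth}, it also contains every $w_t$, and $0\leq h\leq b^2/4$.

As in \cite{Koh20,Sip}, we replace the limit $p$ by a point far along the curve.

\begin{lemma}\label{finite}
Let $\delta>0$, let $s$, $t\in(0,1]$, and let $m\leq N\leq L$ be natural numbers such that:
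\begin{enumerate}[(a)]
\item $h(s)-h(t)\leq\delta b^2$;
\item $\alpha_n\leq\min(\delta,(t\lambda_n)^2)$ for all $n\geq m$;
\item $\prod_{n=m}^{N-1}(1-\alpha_n)\leq\delta$;
\item $s\sum_{n=0}^L\lambda_n\leq\delta$.
\end{enumerate}
Then $d^2(w_s,T_iw_s)\leq\delta b^2$ and $d^2(x_i,w_s)\leq4\delta b^2$ for all $i\in[N,L]$.
\end{lemma}

\begin{proof}
For $x\in B$ we have $-2\ip u{T_nx}{w_s}\leq d^2(u,T_nx)\leq b^2$, so \eqref{key} gives
\begin{equation}\label{afejer}
d^2(T_nx,w_s)\leq d^2(x,w_s)-d^2(x,T_nx)+s\lambda_nb^2.
\end{equation}
Taking $x:=w_s$ and using (d) proves the first claim. Now let $n\geq m$ and repeat \eqref{rec} with $w_s$, $t$ and \eqref{afejer} in place of $p$, $t_n$ and \eqref{fejer}; the use of \eqref{low} is justified by (b). We obtain
$$d^2(x_{n+1},w_s)\leq(1-\alpha_n)d^2(x_n,w_s)+\alpha_n\left[h(s)-(1-\alpha_n)h(t)\right]+s\lambda_nb^2.$$
By (a) and (b), the square bracket is at most $2\delta b^2$. By induction on $i\geq m$,
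$$d^2(x_i,w_s)\leq2\delta b^2+b^2\prod_{n=m}^{i-1}(1-\alpha_n)+sb^2\sum_{n=m}^{i-1}\lambda_n.$$
For $i\in[N,L]$, this is at most $4\delta b^2$ by (c) and (d).
\end{proof}

\subsection{Main results}

\begin{notation}\label{not}
Let $\gamma>0$, $(\wt\gamma_n)\subseteq(0,\infty)$, $\zeta:(0,\infty)\to\N$, $S:(0,\infty)\times\N\to\N$, $\eps>0$ and $g:\N\to\N$. Put $\delta:=\eps^2/(16b^2)$, $R:=\lceil4b^2/\eps^2\rceil$ and, for integers $k\geq1$,
$$m_k:=\zeta\left(\min\left(\delta,\frac{\gamma^2}{k^2\wt\gamma_0^2}\right)\right),\qquad N_k:=m_k+S(\delta,m_k)+1,\qquad\sigma(k):=\left\lceil\frac1{\delta\gamma}\sum_{n=0}^{N_k+g(N_k)}\wt\gamma_n\right\rceil.$$
Finally, put $k_0:=1$, $k_{j+1}:=\sigma(k_j)$ and $\Psi(\eps,g):=\max_{j<R}N_{k_j}$.
\end{notation}

The next theorem has the conclusions of \cite[Theorem 4.10]{Sip}, with $\Psi$ as the bound. Unlike that theorem, it needs neither lower bounds for the $\alpha_n$ nor monotonicity of $S$.

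\begin{theorem}\label{main-q}
Assume that $\gamma\leq\gamma_n\leq\wt\gamma_n$ for all $n$. Assume also that, for every $\beta>0$, we have $\alpha_n\leq\beta$ for all $n\geq\zeta(\beta)$ and $\prod_{n=m}^{S(\beta,m)}(1-\alpha_n)\leq\beta$ for all $m$. Then for all $\eps>0$ and $g:\N\to\N$ there are $w\in X$ and $N\leq\Psi(\eps,g)$ such that
$$d(w,T_iw)\leq\eps/2\quad\text{and}\quad d(x_i,w)\leq\eps/2\qquad\text{for all }i\in[N,N+g(N)].$$
In particular, $\Psi$ is a rate of metastability for $(x_n)$.
\end{theorem}

\begin{proof}
We use the pigeonhole argument behind the finite convergence principle \cite{Tao08}. The $R$ differences $h(1/k_{j+1})-h(1/k_j)$, $j<R$, have sum at most $b^2/4\leq R\delta b^2$, so one of them is at most $\delta b^2$. For that $j$, put
$$t:=1/k_j,\quad s:=1/k_{j+1},\quad m:=m_{k_j},\quad N:=N_{k_j},\quad L:=N+g(N).$$
Then condition (a) of Lemma~\ref{finite} holds. Since $\gamma/\wt\gamma_0\leq\lambda_n\leq\wt\gamma_n/\gamma$, conditions (b), (c) and (d) hold by the definitions of $m_k$, $N_k$ and $\sigma$, respectively. As $4\delta b^2=\eps^2/4$, we may take $w:=w_s$.
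\end{proof}

\begin{remark}
When $S$ is nondecreasing in its second argument, Lemma~\ref{finite} also yields the original bound $\Phi$ of \cite[Theorem 4.10]{Sip}. In this remark, all symbols not defined above are those of \cite[Notation 4.9]{Sip}. If $\eps\geq b$, take $w:=q$ and $N:=0$. Otherwise, run the pigeonhole argument on the increasing sequence $k_j:=f_c^{(j)}(1)+c$, for which $k_{j+1}\geq f(k_j)$ and $k_R\leq k^*$. This gives $k\leq k^*$ and $s\leq1/f(k)$ such that (a) holds with $t:=1/k$. Put $m:=K(k)\geq n_k$, $N:=m+S(\delta,m)+1$ and $L:=\hat K(k)\geq N+g(N)$. Condition (c) is clear. Conditions (b) and (d) follow from
$$\frac{M_1(k)}b\leq\min\left(\delta,\frac1{k^2C^2}\right),\qquad\frac1C\leq\lambda_n,\qquad f(k)\geq\frac{b\,\wt\gamma^M_L}{\gamma M_2(k)}\geq\frac{(L+1)\wt\gamma^M_L}{\gamma\delta},$$
which can be read off the definitions. Finally, $K(k)\leq K^*$, so $N\leq\Phi$.
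\end{remark}

\end{document}
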